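# The Worst-Case Strength of Single Product Cutting Planes for Production Scheduling with Changeover Costs

Claude

*Autonomous unpublished manuscript*

## Abstract

Cutting plane methods for scheduling several products on one machine with changeover costs rely mainly on inequalities derived for one product at a time. We ask how large an integrality gap can remain after *all* such inequalities have been added. We consider the model of Magnanti and Vachani, with all-or-nothing production, $T$ periods and nonnegative time-invariant costs. If the products have a common changeover cost, the ratio of the integer optimum to the resulting bound is at most 16 without holding costs, and at most 377 with a common holding cost. With product dependent changeover costs and no holding costs, the worst-case ratio is $(2+o(1))\ln T/\ln\ln T$. When both costs depend on the product and holding is charged on actual inventory, it is $\Theta(\sqrt T)$. Both lower bounds use only two products. As a by-product, we obtain a deterministic 16-approximation for offline reordering buffer management with uniform costs.

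---

Magnanti and Vachani (1987) studied a machine that makes one product at a time and pays a changeover cost whenever it is set up for a product. They derived facets of the single product polytope and applied them, product by product, to the multiple product problem. In their experiments these cuts removed 94 to 100 per cent of the integrality gap. They proposed the search for further single product facets as a next step, and later authors have pursued it.

This program has a natural limit: the relaxation, which we call HULL, that contains every valid single product inequality. How good is that limit? The question matters because the bound from HULL is also the bound obtained by Lagrangean relaxation of the machine constraints, or by column generation over single product schedules.

One feature of the original experiments turns out to be important: all products had the same costs. The table summarizes our results for the scheduling problem CSP. Costs are nonnegative and time invariant, and the cost of maintaining a setup may depend on the product in every row.

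| Changeover costs | Holding costs | Worst case of $v(\mathrm{CSP})/v(\mathrm{HULL})$ |
|---|---|---|
| common | none | at most 16 (Theorem 1) |
| common | common | at most 377 (Theorem 1) |
| product dependent | none | $(2+o(1))\ln T/\ln\ln T$ (Theorem 2) |
| product dependent | product dependent | $\Theta(\sqrt T)$ (Theorem 3) |

Thus, for products with identical costs, single product inequalities always give a constant factor bound. For products with different costs, no family of them does. The original inequalities do not reach this limit: they can leave a ratio of order $T$ for two identical products.

Section 1 discusses earlier work, and Section 2 states the model. Section 3 describes schedules by the times at which inventory could run out. Sections 4 to 6 prove the three theorems.

## 1. Literature

Glassey (1968) and Blocher, Chand and Sengupta (1999) give exact methods for minimizing changeovers subject to due dates. With holding costs, the model is known as the discrete lot-sizing and scheduling problem, and Salomon et al. (1991) classify its complexity. Karmarkar and Schrage (1985), for continuous production, and Fleischmann (1990), for discrete production, dualize the machine constraints. Van Hoesel and Kolen (1994), van Eijl and van Hoesel (1997) and Magnanti and Sastry (2002) develop extended formulations and further inequalities for one product. We know of no worst-case analysis of the resulting multiple product bounds. Li (2017) obtains a constant factor for a different multi-item model, in which the items share a single ordering cost.

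The closest results concern reordering buffer management. Section 4 shows that this problem is a special case of CSP with time reversed. It has no holding costs, and its cumulative spare capacity is constant once demand begins. For uniform costs, Avigdor-Elgrabli and Rabani (2013) proved the first constant bound on the integrality gap of a linear program. Im and Moseley (2014) gave a randomized approximation with a factor of about 66, the best published factor we know. For color dependent costs, Im and Moseley (2014, 2015) obtained slowly growing factors. Theorem 1 lowers the uniform constant to 16 and allows arbitrary demand patterns.

Several of our tools are familiar. Opening a lot whenever the fractional solution has paid a constant amount is a step in the buffer algorithms just cited. Bansal and Batra (2021) treat a different scheduling problem as one of covering by trapezoidal profiles, and our gain functions have that shape. Counting the positive variables at a vertex is the method of Lenstra, Shmoys and Tardos (1990). The square root in Theorem 3 resembles the one that Kellerer, Tautenhahn and Woeginger (1999) found for nonpreemptive flow time.

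## 2. Problem Statement and Formulation

There are $P$ products and $T$ periods. *Time* $t\in\{0,\dots,T\}$ means the end of period $t$. Demands are $d_{pt}\in\{0,1\}$, and product $p$ has total demand $n_p\ge1$. The binary variables $w_{pt}$, $y_{pt}$ and $z_{pt}$ indicate production, setup and changeover, with $y_{p0}=0$. Put

$$D_p(t)=\sum_{j\le t}d_{pj},\qquad N_p(t)=t-D_p(t),\qquad W_p(t)=\sum_{j\le t}w_{pj},\qquad I_p(t)=W_p(t)-D_p(t).$$

We omit $p$ when discussing a single product. Problem CSP is

$$\text{Minimize }\ \sum_p\sum_t\{K_pz_{pt}+s_py_{pt}+h_pI_p(t)\}$$

subject to

$$I_p(t)\ge0,\qquad I_p(T)=0,\qquad w_{pt}\le y_{pt},\qquad z_{pt}\ge y_{pt}-y_{p,t-1},\tag{1}$$

$$\sum_p y_{pt}\le1.\tag{2}$$

All costs are nonnegative, all instances are assumed feasible, and $v(\cdot)$ denotes optimal value. Magnanti and Vachani charge holding costs to the production variables, which adds a nonnegative constant to this objective. Our upper bounds therefore hold for their objective too. Among the lower bounds, only that of Theorem 3 depends on the convention.

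A *plan* for product $p$ is a binary solution of (1) for that product. A *run* is a maximal interval of periods with $y_{pt}=1$. HULL keeps (2) and requires the variables of each product to lie in the convex hull of its plans. Its value is the Lagrangean bound for (2) (Geoffrion, 1974). It is solvable in polynomial time, since plans are paths in a network with nodes $(t,W_p(t),y_{pt})$.

We fix an optimal solution of HULL and regard it as the mean of a random plan for each product. Bars denote expectations. We may assume that $z_{pt}=1$ exactly when a run starts. Then $Z_p=\sum_t\bar z_{pt}\ge1$ is the expected number of runs of $p$. Let $Z=\sum_pZ_p$.

### The Partitioning Inequalities

Let $t_q$ be the period of a product's $q$th demand, with $t_0=0$, and let $t_{q-1}<j\le t_q$. A partitioning inequality of Magnanti and Vachani states that $W(j-1)$, plus a sum of variables from periods $j,\dots,t_q$, is at least $q$. Their generalized inequality (21) uses periods $j,\dots,t_{q+1}$ and has right-hand side $q+1$. Let PART be the linear programming relaxation with all valid inequalities of these two forms.

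**Proposition 1.** *With two identical products, $K_p=1$ and $s_p=h_p=0$, the ratio $v(\mathrm{CSP})/v(\mathrm{PART})$ can be $\Omega(T)$.*

**Proof.** Give both products demands in periods $2q+4$ for $q=1,\dots,n$, where $n\ge6$ and $T=2n+4$. Alternate the products integrally in periods $1,\dots,10$. Set $w_{pt}=y_{pt}=1/2$ in periods $11,\dots,2n$, and zero afterwards. This point costs less than 11.

Inequalities with $q\le2$ involve only the first ten periods, where the point agrees with a plan. For $q\ge3$ we have $W_p(j-1)\ge\min\{q+1,n\}$, so the remaining inequalities hold too.

In an integer schedule, total inventory is at most $t-2D_1(t)\le5$. Any twelve consecutive periods after period 4 contain six demands for each product, so both products are made in them. Hence $v(\mathrm{CSP})\ge\lfloor n/6\rfloor$. ∎

## 3. Describing Schedules by Breakpoints

Consider one product, whose first demand is in period $\tau^0+1$. A *breakpoint set* is a set $B\subseteq\{\tau^0,\dots,T\}$ containing $\tau^0$ and $T$. Its size is $\|B\|=|B|-1$. Define

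$$\lambda_\tau(t)=D(\tau)+(t-\tau)^+,\qquad \Lambda_B(t)=\min_{\tau\in B}\lambda_\tau(t).$$

Consecutive elements $a<b$ of $B$ form a *segment*, and

$$\Lambda_B(t)=\min\{D(a)+t-a,\ D(b)\}\qquad(a\le t\le b).$$

Thus $\Lambda_B$ is the cumulative production of a plan that makes one *lot* for each segment. The lot occupies periods $a+1,\dots,e$, where $e=a+D(b)-D(a)$, and it may be empty. We have $\Lambda_B\ge D$, and adding breakpoints can only lower $\Lambda_B$.

We use three elementary operations.

*Packing* a run, or a piece of a run, moves its production to its earliest periods. This preserves (1) and does not change $y$.

*Marking at level $\varepsilon$* applies to nonnegative weights on times. Scan from left to right, and mark a time whenever the weight since the last mark, including that time, exceeds $\varepsilon$. Total weight $\mu$ yields at most $\mu/\varepsilon$ marks. Every interval of unmarked times has weight at most $\varepsilon$.

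*Backward scheduling* applies to jobs with positive lengths $\ell_j$ and targets $e_1\le e_2\le\cdots$ satisfying $\ell_1+\dots+\ell_j\le e_j$. Process the jobs in this order, without interruption, each as late as its target and its successor permit. The completion times are

$$C_j=\min_{k\ge j}\{e_k-\ell_{j+1}-\dots-\ell_k\}.\tag{3}$$

Hence $C_j\ge\ell_1+\dots+\ell_j$, and all the jobs fit. If job $j$ is last or is followed by an idle period, then $C_j=e_j$. In particular, at most $e_{j+1}-e_j$ idle periods separate jobs $j$ and $j+1$.

**Proposition 2.**

*(a) If the production periods of a plan form $r$ disjoint intervals, then some breakpoint set satisfies $\|B\|\le r$ and $\Lambda_B\le W$.*

*(b) If $\sum_p\Lambda_{B_p}(t)\le t$ for all $t$, then CSP has a solution with $y=w$ and at most $\|B_p\|$ changeovers to each product $p$.*

**Proof.** (a) Let the $k$th interval start in period $a_k+1$, and let its first unit be due in period $\tau_k+1$. Then $a_k\le\tau_k$ and $\tau_1=\tau^0$. Put $a_{r+1}=\tau_{r+1}=T$ and $B=\{\tau_1,\dots,\tau_{r+1}\}$. For $a_k\le t\le a_{k+1}$,

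$$W(t)=\min\{D(\tau_k)+t-a_k,\ D(\tau_{k+1})\}\ge\min\{\lambda_{\tau_k}(t),\lambda_{\tau_{k+1}}(t)\}.$$

For $t\le a_1$, both $W$ and $\Lambda_B$ vanish.

(b) Treat each nonempty lot as a job whose target is its last period $e$. The jobs with targets at most $t$ have total length at most $\sum_p\Lambda_{B_p}(t)\le t$, so we can schedule them backward. No unit is made later than in $\Lambda_{B_p}$, so demand is met. ∎

Pack every run of the random plans and apply part (a). By (2), we obtain random breakpoint sets with

$$E\|B_p\|\le Z_p,\qquad \sum_pE\Lambda_{B_p}(t)\le t\quad\text{for all }t.\tag{4}$$

Without holding costs, it remains to replace these random sets by small deterministic ones.

## 4. Common Changeover Costs

The next proposition is the main step. We allow a general capacity function $U$ in order to handle holding costs later.

**Proposition 3.** *Let $U\ge0$ satisfy $U(t)=U(t-1)+1$ for all but $m$ exceptional times $t$. Suppose that random breakpoint sets satisfy $\sum_pE\Lambda_{B_p}\le U$. Then there are deterministic sets $B_p^*$ with $\sum_p\Lambda_{B^*_p}\le U$ and*

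$$\sum_p\|B_p^*\|\le16\sum_pE\|B_p\|-8P+3m.$$

**Proof.** We choose an initial set of breakpoints, show that a small number of linear constraints suffices to remove the remaining excess load, and take a vertex.

*Initial Breakpoints*

For each product, give each time $\tau^0<\tau<T$ the weight $x_\tau=\Pr(\tau\in B_p)$. Let $A_p$ consist of $\tau^0$, $T$ and the marks at level $1/2$. The total number of segments is

$$n=\sum_p\|A_p\|\le2\sum_pE\|B_p\|-P.$$

Define the inventories and the excess load by

$$\phi_p=\Lambda_{A_p}-D_p,\qquad R=\sum_p\Lambda_{A_p}-U.$$

A *candidate* is a time $\tau$ strictly inside a segment $(a,b)$ of some $A_p$. Candidates of different products are regarded as distinct. The *gain* of $\tau$ is

$$g_\tau=\Lambda_{A_p}-\Lambda_{A_p\cup\{\tau\}}=(\Lambda_{A_p}-\lambda_\tau)^+.$$

It vanishes outside the segment and satisfies $0\le g_\tau\le\phi_p$. If the segment's lot ends at $e$, then

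$$g_\tau(t)=\big(\min\{D_p(b)-D_p(\tau),\ f_\tau-t\}\big)^+\quad(t\ge e),\qquad f_\tau=\tau+D_p(b)-D_p(\tau).\tag{5}$$

Adding several candidates to $A_p$ lowers $\Lambda_{A_p}$ by the maximum of their gains.

Call weights $\xi\ge0$ on the candidates *admissible* if they sum to at most 1 in each segment, and put $G_\xi=\sum_\tau\xi_\tau g_\tau$. Adding the support of an admissible $\xi$ lowers the total load by at least $G_\xi$. The weights $\xi^\circ=2x$ are admissible. Since

$$\Lambda_{B_p}\ge\Lambda_{A_p\cup B_p}\ge\Lambda_{A_p}-\sum_{\tau\in B_p\setminus A_p}g_\tau,$$

taking expectations and summing over products gives

$$G_{\xi^\circ}\ge2R.\tag{6}$$

*Reduction to Few Constraints*

Partition $\{0,\dots,T\}$ into intervals called *phases*. A phase starts at 0, at each exceptional time, and at the times $a$ and $e$ of each segment. A segment is *running* on a phase if the phase lies in $[a,e)$. On a phase with $k$ running segments, their $k$ products have $\Lambda_{A_p}$ of slope 1 and all other $\Lambda_{A_p}$ are constant. Hence $R$ is affine with slope $k-1$.

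Let $G_\xi^{-\sigma}$ be $G_\xi$ with the candidates of segment $\sigma$ omitted. If $\sigma$ is running and $\xi$ is admissible, then

$$R-G_\xi^{-\sigma}\ \text{ is nondecreasing on the phase.}\tag{7}$$

To see this, write $R-G_\xi^{-\sigma}+U$ as a sum over products. The product of $\sigma$ contributes a function of slope 1, which cancels the slope of $U$. Every other product contributes a convex combination of the nondecreasing functions $\Lambda_{A_p}$ and $\Lambda_{A_p\cup\{\tau\}}$.

For each phase $[\alpha,\beta]$ we now specify linear constraints on $\xi$, all satisfied by $\xi^\circ$, and at most one *extra breakpoint*. At each time of the phase, either the constraints will imply $G_\xi\ge R$ for admissible $\xi$, or the extra breakpoint alone will gain at least $R$.

**Case $k\ge2$.** Some running segment $\sigma$ contributes at most half of $G_{\xi^\circ}(\beta)$. Impose $G_\xi^{-\sigma}(\beta)\ge R(\beta)$. By (6), $\xi^\circ$ satisfies this constraint. By (7), it covers the whole phase.

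**Case $k=1$.** Here $R$ is a constant $r$. Let $\sigma=(a,b)$ be the running segment and $p$ its product. On the phase, $\phi_p(t)=N_p(t)-N_p(a)$ is nondecreasing.

If the phase has times with $\phi_p<r$, let $t^*$ be the last one and impose $G_\xi^{-\sigma}(t^*)\ge r$. The vector $\xi^\circ$ satisfies this by (6), since $\sigma$ contributes at most $\phi_p(t^*)<r$. By (7), the constraint covers all times up to $t^*$.

If the phase has times with $\phi_p\ge r$, make the first one, $t^\circ$, an extra breakpoint of $p$. For $t\ge t^\circ$ in the phase, its gain is $\phi_p(t^\circ)\ge r$.

**Case $k=0$.** Here $R$ has slope $-1$. Let $t^\circ$ be the first time in the phase with $R(t^\circ)\le\max_p\phi_p(t^\circ)$, and put $t^\circ=\beta+1$ if there is none.

If $t^\circ\le\beta$ and $R(t^\circ)>0$, make $t^\circ$ an extra breakpoint of a maximizing product. For $t\ge t^\circ$ in the phase, its gain is at least $\phi_p(t^\circ)-(t-t^\circ)\ge R(t)$. If $R(t^\circ)\le0$, these times need no gain.

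It remains to cover $[\alpha,t^\circ-1]$, if that interval is nonempty. On it every gain is smaller than $R$. Moreover, each gain is either identically zero there or is given by (5).

Put weight $\xi^\circ_\tau$ at time $f_\tau$ for every candidate, and let $\mu$ be the total weight in the phase. Marking at level 1 gives times $\alpha=u_0<\dots<u_\nu=t^\circ-1$, with $\nu\le\mu+1$ and weight at most 1 strictly between consecutive ones. Impose

$$\sum_{\tau:\ f_\tau\ge u_{i+1}}\xi_\tau g_\tau(u_i)\ge R(u_i)\quad(0\le i<\nu),\qquad G_\xi(u_\nu)\ge R(u_\nu).\tag{8}$$

The vector $\xi^\circ$ satisfies (8) by (6). Indeed, candidates with $f_\tau\le u_i$ have no gain at $u_i$, and those with $u_i<f_\tau<u_{i+1}$ contribute at most $R(u_i)$ in all.

Now let $\xi\ge0$ satisfy (8). By (5), the function $\sum_{f_\tau\ge u_{i+1}}\xi_\tau g_\tau(t)$ is concave on $[u_i,u_{i+1}]$. At $u_i$ it is at least $R(u_i)$. At $u_{i+1}$ it equals $G_\xi(u_{i+1})$, which is at least $R(u_{i+1})$ by the next constraint. Since $R$ is affine, $G_\xi\ge R$ throughout the interval.

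This case uses at most $\mu+2$ constraints and one extra breakpoint.

*Counting*

We count constraints and extra breakpoints together.

- At most $n$ phases start at the time $a$ of a nonempty lot. Each has $k\ge1$ and contributes at most 2.
- At most $n+m$ other phases start at a time $e$ or at an exceptional time. Each contributes at most $3+\mu$. The weights $\mu$ sum to at most $\sum_\tau\xi^\circ_\tau\le n$.
- The only other possible phase starts at 0 and precedes all segments. There $R\le0$, so we impose nothing.

The total is at most $6n+3m$.

The admissible vectors satisfying all imposed constraints form a polytope, which contains $\xi^\circ$. At a vertex, the number of positive coordinates is at most $n$ plus the number of imposed constraints. Let $B_p^*$ consist of $A_p$, the extra breakpoints of $p$, and its candidates in the support of such a vertex. The load is then at most $U$ at every time, and

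$$\sum_p\|B^*_p\|\le n+n+(6n+3m)=8n+3m.\qquad∎$$

**Theorem 1.** *Suppose that $K_p=K$ for all $p$. The costs $s_p$ may differ.*

*(a) If all $h_p=0$, then $v(\mathrm{CSP})\le16\,v(\mathrm{HULL})$.*

*(b) If all $h_p=h$, then $v(\mathrm{CSP})\le377\,v(\mathrm{HULL})$.*

*Schedules meeting these bounds can be found in time polynomial in the input size.*

**Proof.**

*No Holding Costs*

Apply Proposition 3 to (4) with $U(t)=t$, and then apply Proposition 2(b). The schedule has at most $16Z-8P$ changeovers. Its setup cost is $\sum_ps_pn_p$, which HULL also pays.

*A Common Holding Cost: Construction*

We must now control inventory. We must also let a product keep its setup through idle periods, since HULL may do so.

Give time $t$, for $1\le t<T$, the weight $\sum_p\Pr(y_{pt}\ne y_{p,t+1})$. The total is at most $2Z$. Marking at level $1/4$ gives checkpoints $0=c_0<\dots<c_{m+1}=T$ with $m\le8Z$. Periods $c_i+1,\dots,c_{i+1}$ form an *epoch*.

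A product *leads* an epoch if it is set up throughout the epoch with probability greater than $1/2$. By (2), there is at most one leader. Every other product is off throughout the epoch with probability at least $1-1/2-1/4=1/4$.

Split all runs at the checkpoints and pack the pieces. By (2), the expected number of pieces is at most $Z+m$. Cumulative production at the checkpoints is unchanged. Write $\bar W=\sum_p\bar W_p$ for the original fractional solution, and set

$$U(t)=\bar W(c_i)+t-c_i\qquad(c_i\le t<c_{i+1}),$$

using $i=m$ also for $t=T$. The packed plans have expected total cumulative production at most $U$, and $U(t)\le t$. Propositions 2(a) and 3 give breakpoint sets with load at most $U$ and total size at most $16(Z+m)+3m\le168Z$.

For each $p$, add the marks at level $1/8$ for the weights $\bar z_{p,\tau+1}$ on the times $\tau^0<\tau<T$. The resulting sets $B_p'$ have total size at most $176Z$. Every segment $(a,b)$ of $B'_p$ satisfies

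$$\sum_{t=a+2}^b\bar z_{pt}\le1/8.\tag{9}$$

Finally, for each epoch led by $p$, add all times in $[c_i,c_{i+1}]$ that are at least $\tau^0$. Call the resulting cumulative production $\Lambda_p$. We still have $\sum_p\Lambda_p\le U$.

The leader's nonempty lots within its epoch are single units; call them *small*. Every other lot starts at a point of $B_p'$ or at the end of an epoch led by $p$. There are thus at most $176Z+m\le184Z$ other lots.

Schedule all nonempty lots backward. Keep the setup between two consecutive jobs if they are small lots of the same epoch. The small lots then form at most $m+1+184Z$ groups, so there are at most $377Z$ changeovers. The number of setup periods of $p$ is at most $n_p$ plus the total length of the epochs it leads. This is at most $3\sum_t\bar y_{pt}$.

*A Common Holding Cost: Inventory*

Let $W$ and $I$ denote total production and inventory in the new schedule, and let $\bar I=\sum_p\bar I_p$. We show that $I(t)\le8\bar I(t)$.

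Fix $c_i\le t<c_{i+1}$. Let $t'\ge t$ be the first time such that period $t'+1$ is idle or $t'=T$. The last job completed by $t'$, if any, ends at its target. All jobs completed by $t'$ therefore have targets at most $t'$, and

$$W(t)=W(t')-(t'-t)\le\sum_p\Lambda_p(t')-(t'-t).\tag{10}$$

If $t'>c_{i+1}$, let $c>t$ be the checkpoint that defines $U(t')$. Then (10) gives $W(t)\le\bar W(c)-(c-t)\le\bar W(t)$, as required.

If $t'\le c_{i+1}$, rewrite (10) as

$$I(t)\le\sum_p[\Lambda_p(t')-D_p(t)]-(t'-t).$$

A leader has $\Lambda_p(t')=D_p(t')$, so its term is at most $t'-t$. For any other product, let $b$ be the first point of $B_p'$ with $b\ge t'$. Its term is at most $D_p(b)-D_p(t)$, which is zero if $b=\tau^0$.

If $b>\tau^0$, the preceding breakpoint is less than $c_{i+1}$. By (9), with probability at least $1/4-1/8$, the random plan is off throughout the epoch and starts no run in periods $c_{i+1}+1,\dots,b$. In that event its inventory at time $t$ is at least $D_p(b)-D_p(t)$. The term is therefore at most $8\bar I_p(t)$, which proves the claim and part (b).

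The constructions require only a path decomposition of the solution of HULL, scans, and a vertex of a linear program of polynomial size. ∎

### Reordering Buffers

In reordering buffer management, items $1,\dots,n$ have colors and pass through a buffer of size $k$. An output order is achievable exactly when each item $i$ has position at least $i-k+1$. The goal is to minimize the number of color changes.

**Corollary.** *Offline reordering buffer management with uniform costs has a deterministic polynomial time 16-approximation.*

**Proof.** We may assume $k\le n$ and at least two colors. Create a demand for the color of item $i$ in period $n+k-i$, and take $K=1$ and $s_p=h_p=0$. Placing output position $j$ in period $n+1-j$ turns an output order into a schedule. Conversely, delete the idle periods of a schedule by moving production earlier, and reverse time. This gives an achievable order with no more color blocks than the schedule has changeovers.

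If the optimum has $r$ color changes, then $Z\le r+1$. Our order has at most $16Z-8P\le16r$ blocks. ∎

## 5. Product Dependent Changeover Costs

The count in Proposition 3 lets one product pay for the breakpoints of another. That is no longer permissible when changeover costs differ. We therefore round each product separately, never exceeding its expected cumulative production.

**Proposition 4.** *Let $0<\eta<1$, and let $\kappa$ be the largest integer $u\ge1$ with $(\eta u)^u\le T$. For every random breakpoint set $B$ of one product, there is a deterministic set $B^*$ with*

$$\Lambda_{B^*}\le E\Lambda_B,\qquad \|B^*\|\le\Big(1+\frac{2\kappa+3}{1-\eta}\Big)E\|B\|.$$

**Proof.** Put $\psi(\tau,t)=\lambda_\tau(t)-D(t)$. This equals $N(t)-N(\tau)$ for $\tau\le t$, and $D(\tau)-D(t)$ for $\tau\ge t$. Let

$$\psi_B(t)=\min_{\tau\in B}\psi(\tau,t),\qquad j(t)=\lfloor E\psi_B(t)\rfloor+1.$$

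The set $J(t)=\{\tau:\psi(\tau,t)<j(t)\}$ is an interval containing $t$. We have $\Lambda_{B^*}(t)\le E\Lambda_B(t)$ exactly when $B^*$ meets $J(t)$.

Discard the intervals containing $\tau^0$ or $T$. This includes every $J(t)$ with $t\le\tau^0$, so the remaining intervals lie strictly between $\tau^0$ and $T$. The least number of points meeting them all equals the largest number of pairwise disjoint ones. We bound the size of a disjoint family.

Define the *mass* of an interval as the expected number of points of $B$ in it. Scan the family from left to right, closing a group as soon as the interval it spans has mass greater than $1-\eta$. The total mass available is $E\|B\|-1$, so there are at most $E\|B\|/(1-\eta)$ groups. It suffices to show that $k$ disjoint intervals whose span has mass at most $1-\eta$ must have $k\le2\kappa+2$.

Write these intervals in order as $J(\theta_i)=[\alpha_i,\beta_i]$. Let $j_i=j(\theta_i)$, and let $\delta_i$ be the mass of the $i$th interval. By definition,

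$$N(\theta_i)-N(\alpha_i-1)\ge j_i,\qquad D(\beta_i+1)-D(\theta_i)\ge j_i.$$

By disjointness, these inequalities can be added to give

$$N(\theta_i)-N(\alpha_1-1)\ge j_1+\dots+j_i,\qquad D(\beta_k+1)-D(\theta_i)\ge j_i+\dots+j_k.$$

In particular, $\sum_ij_i\le T$. Let $r_i=\min\{\sum_{l<i}j_l,\ \sum_{l>i}j_l\}$.

With probability at least $1-\delta_i$, the set $B$ misses the $i$th interval, and then $\psi_B(\theta_i)\ge j_i$. With probability at least $\eta$, it misses the whole span, and then $\psi_B(\theta_i)\ge j_i+r_i$. Hence

$$j_i>E\psi_B(\theta_i)\ge(1-\delta_i)j_i+\eta r_i,\qquad\text{so}\qquad \delta_ij_i>\eta r_i.\tag{11}$$

The indices for which $r_i$ is the left sum form an initial range $1,\dots,u+1$. Put $S_i=j_1+\dots+j_i$. For $2\le i\le u+1$, inequality (11) gives $S_i/S_{i-1}>\eta/\delta_i$. If $u\ge1$, then $\sum_i\delta_i\le1$ and the arithmetic-geometric mean inequality yield

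$$T\ge S_{u+1}\ge\prod_{i=2}^{u+1}\frac{\eta}{\delta_i}\ge(\eta u)^u.$$

Thus $u\le\kappa$. The same argument from the right shows that at most $\kappa+1$ indices remain. ∎

**Theorem 2.** *Over instances with at most $T$ periods, arbitrary $K_p$ and $s_p$, and no holding costs, the supremum of $v(\mathrm{CSP})/v(\mathrm{HULL})$ is*

$$(2+o(1))\frac{\ln T}{\ln\ln T}.$$

*The lower bound holds with two products and $s_p=0$.*

**Proof.**

*Upper Bound*

Take $\eta=1/\ln\ln T$, so that $\kappa\le(1+o(1))\ln T/\ln\ln T$. Apply Proposition 4 to each set in (4), and then apply Proposition 2(b).

*Lower Bound*

Let $k\ge8$ be even. Put $M=\lceil k\ln k\rceil$ and $j_i=M^{\min\{i,\,k+1-i\}}$ for $i=1,\dots,k$.

Product 1 has a demand in period 1. Then, for each $i$ in turn, it has $j_i$ periods without demand followed by $j_i$ periods with demand. Let $\theta_i$ be the end of the $i$th stretch without demand. The horizon is $T_k=1+2\sum_ij_i\le7M^{k/2}$.

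Define a random plan for product 1 with $y=w$ and cumulative production $\Lambda_B$. For each $i$, take $B=\{0,\theta_i,T_k\}$ with probability $2/M$. With the remaining probability, take $B=\{0,T_k\}$. The expected number of changeovers is at most $1+2k/M$.

For every choice of $B$, the inventory at $\theta_i$ is at most

$$\min\{j_1+\dots+j_i,\ j_i+\dots+j_k\}\le j_i\frac{M}{M-1}.$$

It is zero with probability at least $2/M$. Since $j_i\ge M$,

$$\bar I_1(\theta_i)\le j_i\frac{M-2}{M-1}\le j_i-1.\tag{12}$$

Product 2 takes all remaining capacity. Define $D_2(t)=\lfloor t-\bar W_1(t)\rfloor$ and $\bar w_{2t}=\bar y_{2t}=1-\bar w_{1t}$. The increments of $D_2$ are 0 or 1. The demand constraints have an interval matrix, so $\bar w_2$ is a convex combination of integer production vectors meeting this demand. The instance is feasible because $D_1(t)+D_2(t)\le t$. With $K_1=1$ and all other costs zero,

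$$v(\mathrm{HULL})\le1+2k/M=1+o(1).$$

Total demand is $T_k$, so an integer schedule produces in every period. It also satisfies $W_1(t)\le t-D_2(t)=\lceil\bar W_1(t)\rceil$. By (12), $I_1(\theta_i)\le j_i-1$.

Consequently, product 1 cannot be made throughout its $i$th stretch without demand, and product 2 is made somewhere in that stretch. Product 1 must then be made again in the following $j_i$ periods, since its stock does not cover them. This forces a changeover to product 1 for each $i$, so $v(\mathrm{CSP})\ge k$.

The largest even $k$ with $7M^{k/2}\le T$ is $(2+o(1))\ln T/\ln\ln T$. ∎

## 6. Product Dependent Changeover and Holding Costs

Holding costs create a stronger conflict. One product may favor a single long run while another favors frequent production, and HULL can give each of them half of the machine.

**Theorem 3.** *For arbitrary $K_p$, $s_p$ and $h_p$,*

$$v(\mathrm{CSP})\le18\lceil\sqrt T\rceil\,v(\mathrm{HULL}).$$

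*For every even $T$, a two product instance has $v(\mathrm{CSP})/v(\mathrm{HULL})\ge\sqrt{T/6}$.*

**Proof.**

*Lower Bound*

Let $T=2n$. Product 1 has demand in the even periods, and product 2 in the last $n$ periods. Set $h_1=1$, $K_2=n$ and all other costs to zero.

Make product 1 in all odd periods or in all even periods, each with probability $1/2$. Make product 2 in the first half or in the second half, each with probability $1/2$. This satisfies (2) and gives $v(\mathrm{HULL})\le3n/2$.

An integer schedule produces in every period. Suppose product 2 has $r$ runs. During a run of length $\ell$, a demand for product 1 in the $i$th period of the run is met by a unit held for at least $i$ periods. These units cost at least $(\ell^2-1)/4$. The run lengths sum to $n$, so the total cost is at least

$$rn+\frac{n^2}{4r}-\frac r4\ \ge\ \frac{3rn}{4}+\frac{n^2}{4r}\ \ge\ \frac{\sqrt3}{2}\,n^{3/2}.$$

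The ratio is at least $\sqrt{n/3}$.

*Upper Bound: Windows*

Let $L=\lceil\sqrt T\rceil$ and $H_p=\sum_t\bar I_p(t)$. For each product, divide the horizon at the multiples of $L$ and at the marks at level $1/L$ for the weights $\Pr(y_{pt}\ne y_{p,t+1})$. This gives at most $L+2LZ_p\le3LZ_p$ *windows*. Each has length at most $L$, and the setup changes inside it with probability at most $1/L$.

A window is *low* if $p$ is set up throughout it with probability less than $1/L$. Otherwise it is *high* if $p$ is off throughout it with probability less than $1/L$. The remaining windows are *middle* windows. We have $\bar y_{pt}<2/L$ in low windows and $1-\bar y_{pt}<2/L$ in high windows. For periods $t,t'$ of a middle window,

$$\bar y_{pt}\ge1/L,\qquad \bar y_{pt'}\le2\bar y_{pt},\qquad 1-\bar y_{pt'}\le2(1-\bar y_{pt}).\tag{13}$$

Pack the pieces of runs that lie in middle windows, and use primes for the new plans. Consider a middle window with periods $a+1,\dots,b$, and let $t$ be one of them. Then

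$$I'(t)\le I(b)+D(b)-D(t).$$

The product is off throughout the window with probability at least $1/L$, so $D(b)-D(t)\le L\bar I(t)$. Summing gives

$$\sum_t\bar I_p'(t)\le2LH_p.\tag{14}$$

Let $\Lambda(t)=\min\{D(a)+t-a,\ D(b)\}$. A packed plan that is on throughout the window, or off throughout it, has $W'(t)\ge\Lambda(t)$. The other plans have total probability at most $1/L$ and satisfy $W'(t)\ge D(a)\ge\Lambda(t)-L$. Hence

$$\bar W'(t)\ge\Lambda(t)-1\qquad(a\le t\le b).\tag{15}$$

*Upper Bound: Forming Jobs*

Consider the system

$$w\ge0,\qquad \sum_pw_{pt}\le1,\qquad \lfloor\bar W'_p(t)\rfloor\le W_p(t)\le\lceil\bar W_p'(t)\rceil.$$

Its rows are incidence vectors of two laminar families, so it is totally unimodular. Thus $\bar w'$ is the mean of a random integer solution $\pi$, which meets all demands.

Number the units of each product in order. Unit $u$ is made in period $\pi_u$ and is due in period $t_u\ge\pi_u$. Both $\pi_u-u$ and $t_u-u$ are nondecreasing in $u$.

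We group consecutive units into jobs. A job whose last unit is $v$ receives the target $\pi_v$. If it is processed without interruption and finishes by its target, it meets its due dates provided that

$$\pi_v-v\le t_u-u\quad\text{for every unit }u\text{ of the job.}\tag{16}$$

Each unit that $\pi$ places in a low or high window of its product is a job by itself.

The units that $\pi$ places in a middle window $a+1,\dots,b$ have $u>D(a)$, and so $t_u-u\ge N(a)$. If also $u<D(b)$, apply (15) at time $N(a)+u+1$, where $\Lambda=u+1$. This gives $\pi_u-u\le N(a)+1$. Divide the units of the window into at most four jobs:

1. those with $u<D(b)$ and $\pi_u-u\le N(a)$;
2. those with $u<D(b)$ and $\pi_u-u=N(a)+1$;
3. the unit $u=D(b)$;
4. those with $u>D(b)$.

The first job satisfies (16) because $t_u-u\ge N(a)$. The second and third satisfy it because $\pi_u-u$ is constant on them. For the fourth, $\pi_v-v\le N(b)\le t_u-u$.

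The jobs with targets at most $t$ occupy at most $t$ periods of $\pi$, so we can schedule all jobs backward. Keep the setup between consecutive jobs if they are units of the same product from the same high window.

*Upper Bound: Cost*

The number of changeovers to $p$ is at most the sum of three quantities:

- four times the number of its windows;
- the number of its units in its low windows;
- the number of units of other products that $\pi$ places in its high windows.

The last quantity counts the jobs that can interrupt $p$ in a high window. Each of the last two has expectation at most $2T/L\le2L$. The expected number of changeovers is therefore at most $12LZ_p+4L\le16LZ_p$.

A retained setup spans fewer than $L$ idle periods. Hence $p$ has at most $Ln_p\le L\sum_t\bar y_{pt}$ setup periods.

For inventory, consider a job of product $p$ with target $e$. Let $c(e)$ count the units that $\pi$ makes by time $e$ but that belong to jobs with later targets. For any later target $e'$, the jobs with targets in $(e,e']$ have total length at most $e'-e+c(e)$. By (3), our job ends no earlier than $e-c(e)$. Each of its units is thus made at most $c(e)$ periods earlier than in $\pi$.

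A unit counted by $c(e)$ belongs to a product $q\ne p$ and lies in a middle window of $q$ containing $e$. By the rounding constraints and (13), $\pi$ makes at most $2L\bar y_{qe}+2\le4L\bar y_{qe}$ units of $q$ in that window. By (2),

$$c(e)\le4L(1-\bar y_{pe}).$$

Packing preserves the production in each window. Using (13) again, the expected increase in the total inventory of $p$, relative to $\pi$, is at most

$$8L\sum_t\bar w_{pt}(1-\bar y_{pt}).$$

In a demand period, $1-\bar y_{pt}\le\bar I_p(t-1)$. In any other period, $\bar w_{pt}\le\bar I_p(t)$. The sum is therefore at most $2H_p$. Together with (14), this bounds the expected total inventory of $p$ by $18LH_p$.

Each component of the expected cost is now at most $18L$ times its value in HULL, so some outcome has the asserted cost. ∎

## 7. Conclusions

For time-invariant costs, the power of single product inequalities depends on how much the products differ. With common changeover and holding costs, they give a constant factor bound for every horizon and number of products. Different changeover costs alone produce a worst-case ratio of $(2+o(1))\ln T/\ln\ln T$, and different holding costs in addition raise it to order $\sqrt T$. In these two classes, a constant factor bound requires inequalities that link products, even when there are only two.

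We do not claim that the constants 16 and 377 are tight, and they are far larger than the ratios observed by Magnanti and Vachani. We have also not determined the growth rate in two intermediate classes: common changeover costs with product dependent holding costs, and product dependent changeover costs with a common positive holding cost. Theorem 3 bounds both by $O(\sqrt T)$.

## References

Avigdor-Elgrabli, N. and Y. Rabani (2013) A Constant Factor Approximation Algorithm for Reordering Buffer Management, *Proceedings of SODA*. arXiv:1202.4504.

Bansal, N. and J. Batra (2021) Non-uniform Geometric Set Cover and Scheduling on Multiple Machines, *Proceedings of SODA*. arXiv:1907.05473.

Blocher, J. D., S. Chand and K. Sengupta (1999) The Changeover Scheduling Problem with Time and Cost Considerations: Analytical Results and a Forward Algorithm, *Operations Research*, **47**, pp. 559-569.

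Fleischmann, B. (1990) The Discrete Lot-Sizing and Scheduling Problem, *European Journal of Operational Research*, **44**, pp. 337-348.

Geoffrion, A. M. (1974) Lagrangean Relaxation for Integer Programming, *Mathematical Programming Study*, **2**, pp. 82-114.

Glassey, C. R. (1968) Minimum Change-over Scheduling of Several Products on One Machine, *Operations Research*, **16**, pp. 342-352.

Im, S. and B. Moseley (2014) New Approximations for Reordering Buffer Management, *Proceedings of SODA*.

Im, S. and B. Moseley (2015) Weighted Reordering Buffer Improved via Variants of Knapsack Covering Inequalities, *Proceedings of ICALP*.

Karmarkar, U. S. and L. Schrage (1985) The Deterministic Dynamic Product Cycling Problem, *Operations Research*, **33**, pp. 326-345.

Kellerer, H., T. Tautenhahn and G. J. Woeginger (1999) Approximability and Nonapproximability Results for Minimizing Total Flow Time on a Single Machine, *SIAM Journal on Computing*, **28**, pp. 1155-1166.

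Lenstra, J. K., D. B. Shmoys and É. Tardos (1990) Approximation Algorithms for Scheduling Unrelated Parallel Machines, *Mathematical Programming*, **46**, pp. 259-271.

Li, S. (2017) Constant Approximation Algorithm for Non-Uniform Capacitated Multi-Item Lot-Sizing via Strong Covering Inequalities, *Proceedings of SODA*. arXiv:1610.02056.

Magnanti, T. L. and T. Sastry (2002) Facets and Reformulations for Solving Production Planning with Changeover Costs, *Operations Research*, **50**, pp. 708-719.

Magnanti, T. L. and R. Vachani (1987) A Strong Cutting Plane Algorithm for Production Scheduling with Changeover Costs, Working Paper OR 173-87, MIT Operations Research Center. Published in *Operations Research*, **38** (1990), pp. 456-473.

Salomon, M., L. G. Kroon, R. Kuik and L. N. Van Wassenhove (1991) Some Extensions of the Discrete Lotsizing and Scheduling Problem, *Management Science*, **37**, pp. 801-812.

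van Eijl, C. A. and C. P. M. van Hoesel (1997) On the Discrete Lot-Sizing and Scheduling Problem with Wagner-Whitin Costs, *Operations Research Letters*, **20**, pp. 7-13.

van Hoesel, S. and A. Kolen (1994) A Linear Description of the Discrete Lot-Sizing and Scheduling Problem, *European Journal of Operational Research*, **75**, pp. 342-353.
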